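# Beyond Optimal Node Scheduling in a Random Multihop Wireless Network: A Cube-Root Law for Link Scheduling without a Guard Zone

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multihop wireless network, time slots can be assigned to nodes or to links. The Local Voting algorithm of Vergados et al. aims at the best node schedule in a model whose interference range equals its communication range. This paper determines how much faster link scheduling can be in that model. Let $n$ nodes be placed uniformly in a square at least four ranges wide, with $\lambda\ge C_0\log n$ nodes per squared range, where $C_0$ is a large constant. Let every node send a burst of $B\ge\lambda^{1/3}$ packets according to a random permutation. We prove that, with centralized control and free choice of routes, the best link schedule is with high probability faster than the best node schedule by a factor $\Theta(\lambda^{1/3})$. The throughput per node is $\Theta(n^{-1/2}\lambda^{-1/6})$, so the Gupta–Kumar bound $O((n\lambda)^{-1/2})$ does not extend to this model. With a guard zone $\Delta\le1$ and sufficiently large bursts, the factor is $\Theta(\min\{\lambda^{1/3},\Delta^{-1/2}\})$.

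**Index Terms:** Multihop wireless networks, node scheduling, link scheduling, capacity, convex chains.

## I. Introduction

Multihop wireless networks, such as ad hoc, sensor and mesh networks, relay their traffic over a shared channel. Their performance depends on how many transmissions can use the same slot. Under *node scheduling*, the holder of a slot may transmit to any neighbor. Under *link scheduling*, a reservation names both the transmitter and the receiver.

Both forms have been studied extensively. Algorithms for each are given in [1], and the two are compared in [2]. In [3], the authors propose Local Voting, a distributed node scheduler, for the protocol model with equal interference and communication ranges. In their simulations its delivery times are close to those of a centralized node scheduler. Their last experiment adds a link scheduler, but they give no bound on what the restriction to node schedules costs.

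The capacity of random networks has also been analyzed. In [4], the interference range is $1+\Delta$ times the communication range, for a fixed $\Delta>0$. The throughput per node is then $O((n\lambda)^{-1/2})$, and node scheduling already attains this order. Reference [5] shows, again for fixed $\Delta>0$, that $D$ hops per packet allow throughput of order $D/n$. Reference [6] reaches order $n^{-1/2}$ in a physical channel model by combining hops of different lengths.

The upper bounds in [4], [5] use disjoint disks of radius proportional to $\Delta$, so they say nothing about the model of [3], where $\Delta=0$. The closest work on small guard zones concerns chosen placements. In [7], the dependence of the best-case transport capacity on $\Delta$ is determined. In [8], it is shown that arbitrarily many compatible links can conflict with a single link when the two ranges are equal. To our knowledge, the capacity order of a random network with zero or vanishing guard zone has not been determined.

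In this paper, we determine it uniformly for $0\le\Delta\le1$, from density $C_0\log n$ up to networks four ranges wide. For $\Delta=0$, random permutation traffic and large bursts, every node scheduler can be outperformed by a factor of order $\lambda^{1/3}$, and the optimal one by no more. The trade-off $D/n$ between throughput and hops becomes $D^{1/3}n^{-2/3}$.

Several tools are borrowed. The converse reduces to Valtr's formula [9], used as in the study of longest convex chains [10]. The schedule uses Dilworth's theorem [11], and partial orders were used earlier to color unit disk graphs [12]. The analysis adapts the coarse-graining of greedy lattice animals [13], random relays [14], and the percolation highways of [6].

Section II gives the model and bounds what one slot can carry. Section III presents the schedule and the main theorem, and Section IV derives its consequences. Section V concludes, and the Appendix proves the main theorem.

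## II. Network Model and Spatial Reuse

Consider $n$ nodes placed independently and uniformly in $\Lambda=[0,L]^2$. The communication range is $1$, and the density is $\lambda=n/L^2$. A *link* is an ordered pair $(u,v)$ of distinct nodes with $|u-v|\le1$. A set of links $(u_i,v_i)$ is *conflict-free* if

$$|u_j-v_i|>1+\Delta\qquad\text{for all } i\ne j. \tag{1}$$

A *link schedule* activates a conflict-free set in each slot, and each active link moves one packet. In a *node schedule*, the set must remain conflict-free whichever neighbor each transmitter addresses. For $\Delta=0$, this says that no two transmitters are neighbors or share a neighbor, which is the rule of [3]. Queues are unbounded, routes are unrestricted, and packets are forwarded without coding.

Each node $u$ starts with $B$ packets for node $\sigma(u)$, where $\sigma$ is a permutation. We call $\sigma$ *long-range* if the average of $|u-\sigma(u)|$ is at least $L/40$. A uniformly random permutation is long-range with probability tending to one. Indeed, by hypergeometric concentration, $(1/8+o(1))n$ sources lie in the left quarter of $\Lambda$ and have their destination in the right half.

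**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $L,\ \lambda=n/L^2$ | Side of the square, density |
| $\Delta\in[0,1]$ | Guard zone |
| $B,\ \sigma$ | Burst size, permutation |
| $g$ | $\min\{\lambda^{1/3},\Delta^{-1/2}\}$, equal to $\lambda^{1/3}$ if $\Delta=0$ |
| $k,\ \delta$ | $k=\lfloor g\rfloor$, $\delta=k^{-2}$ |

Throughout, $L\ge4$, $\lambda\ge1$, and $n$ is sufficiently large. All constants $c,C$, and those implicit in $O(\cdot)$ and $\Theta(\cdot)$, are positive and absolute.

We compute probabilities for a Poisson process of intensity $\lambda$. It has exactly $n$ points in $\Lambda$ with probability at least $1/(3\sqrt n)$. A property that fails with probability $O(n^{-2})$ for this process therefore fails with probability at most $1/n$ in our model. For a Poisson or binomial variable $N$, we use the Chernoff bounds

$$\mathrm P(N\le \mathrm EN/2)\le e^{-\mathrm EN/8},\qquad \mathrm P(N\ge t)\le e^{-t}\quad\text{for } t\ge8\,\mathrm EN. \tag{2}$$

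### A. Spatial Reuse

**Definition 1.** A set of node pairs $(u_i,v_i)$, of any lengths, obeys the *nearest-transmitter rule* if $|u_i-v_i|<|u_j-v_i|$ for all $i\ne j$.

Every conflict-free set obeys this rule.

**Definition 2.** A set $U$ is *$r$-exposed* if each $u\in U$ lies on the boundary of a closed disk of radius $r$ that contains no other point of $U$.

**Lemma II.1 (Exposed sets are small).** *With probability $1-O(n^{-2})$, for all $0<r\le2L$, every $r$-exposed set of nodes has at most $Cn(\lambda r^2)^{-2/3}$ elements.*

*Proof.* An exposed set stays exposed when $r$ decreases, and the bound is trivial for $\lambda r^2<1$. It therefore suffices to treat the $O(\log n)$ values $r=2^{-i}L$, $i\ge0$, with $\lambda r^2\ge1$. Cover $\Lambda$ by $m=\lceil10L/r\rceil^2$ disjoint squares of side $r/10$.

Let $U$ be $r$-exposed, and write the center of the disk of $u$ as $u+r\nu_u$. For every other $w\in U$,

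$$\nu_u\cdot(w-u)<|w-u|^2/(2r).$$

Split $U$ into four classes by the axis direction closest to $\nu_u$. By symmetry, consider the upward class.

Take $u,w$ in this class and in the same square, and put $w-u=(x,y)$. Dividing by the vertical component of $\nu_u$ gives

$$y<\kappa_ux+(x^2+y^2)/r,$$

where $\kappa_u$ depends only on $u$ and $|\kappa_u|\le1$. If $y\ge0$, then $y<|x|+(|x|+y)/10$, so $y<\frac{11}{9}|x|$. Exchanging $u$ and $w$ covers $y<0$. Hence $y^2\le2x^2$, and

$$y<\kappa_ux+3x^2/r. \tag{3}$$

Put the origin at the center of the square and apply the area-preserving map $\Phi(z_1,z_2)=(z_1,z_2-3z_1^2/r)$. By (3), every other $\Phi(w)$ lies strictly below the line through $\Phi(u)$ of slope $\kappa_u-6u_1/r$, where $u_1$ is the first coordinate of $u$. The images are thus in convex position. The image of the square lies in a rectangle of area at most $r^2/16$.

By [9], $j$ independent uniform points in a rectangle are in convex position with probability

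$$\binom{2j-2}{j-1}^2\Big/(j!)^2\le16^j/(j!)^2.$$

Let $\Gamma$ be the largest number of nodes of the square whose images are in convex position. Counting $j$-subsets gives $\mathrm P(\Gamma\ge j)\le(\lambda r^2)^j/(j!)^3$. Therefore

$$\mathrm Ee^{\Gamma}\le\sum_{j\ge0}\frac{(e\lambda r^2)^j}{(j!)^3}\le e^{3(e\lambda r^2)^{1/3}}\le e^{5(\lambda r^2)^{1/3}}.$$

The squares are independent. By Markov's inequality, the sum of their values $\Gamma$ exceeds $6m(\lambda r^2)^{1/3}$ with probability at most $\exp(-m(\lambda r^2)^{1/3})\le\exp(-n^{1/3})$. Since $m\le121L^2/r^2$, a union bound over the classes and the values of $r$ completes the proof. ∎

**Lemma II.2 (A slot carries a limited distance).** *On the event of Lemma II.1:*

*(a) The links in one slot of a node schedule have total length $O(L^2)$.*

*(b) Under the nearest-transmitter rule, the pairs longer than $r$ have total length $O(L^2(\lambda/r)^{1/3})$.*

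*(c) Every conflict-free set has total length $O(gL^2)$.*

*Proof.* (a) The transmitters are more than $1$ apart, so there are $O(L^2)$ of them.

(b) The closed disk centered at $v_i$ and passing through $u_i$ contains no other transmitter. The transmitters of the pairs longer than $r$ are therefore $r$-exposed. By Lemma II.1, the pairs with length in $(r,2r]$ have total length $O(L^2(\lambda/r)^{1/3})$. Sum over $r,2r,4r,\dots$.

(c) By (1), the transmitters of links of length at most $1/2$ are more than $1/2$ apart. These links contribute $O(L^2)$, and the others contribute $O(L^2\lambda^{1/3})$ by (b).

For $\Delta>0$ we also use exclusion regions, in the spirit of [7]. Take $i\ne j$ and $s,t\in[1/3,2/3]$. Let $\xi$ equal $v_i$ with probability $s$ and $u_i$ otherwise. Independently, let $\xi'$ equal $v_j$ with probability $t$ and $u_j$ otherwise. Then

$$
\begin{aligned}
|\mathrm E\xi-\mathrm E\xi'|^2&=\mathrm E|\xi-\xi'|^2-s(1-s)|u_i-v_i|^2-t(1-t)|u_j-v_j|^2\\
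&\ge(s+t-2st)(1+2\Delta)-s(1-s)-t(1-t)\\
&=(s-t)^2+2\Delta(s+t-2st)\ \ge\ 2\Delta/3 .
\end{aligned}
$$

So the $(\sqrt\Delta/3)$-neighborhoods of the middle thirds of the links are disjoint. Each has area at least $2\sqrt\Delta/9$ times the length of its link, and all lie in a square of side $L+1$. The total length is thus also $O(L^2\Delta^{-1/2})$. ∎

## III. The Proposed Link Scheduling Algorithm: Rim Scheduling

Links of length at most $1/2$ carry no more, in order, than a node schedule does. The proposed algorithm obtains its gain from links whose receiver is near the edge of the communication disk. We call $(u,v)$ a *rim link* if $1-\delta\le|u-v|\le1$. Note that $\Delta\le\delta$ and $k^3\le\lambda$.

### A. The Proposed Algorithm

Sort the rim links into $4k$ classes by direction, so that the links of a class are within angle $1/k$ of a common axis. For one class, take this axis as the positive $y$-direction and put $X=kx$, $Y=k^2y$. Since $(1-\delta)\cos(1/k)\ge1-2\delta$, each link of the class satisfies

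$$|X_v-X_u|\le1,\qquad k^2-2\le Y_v-Y_u\le k^2. \tag{4}$$

Within the class, define

$$(u,v)\prec(u',v')\iff X_{u'}-X_u\ge4\sqrt{1+|Y_{u'}-Y_u|}. \tag{5}$$

This is a strict partial order, because the square root is increasing and subadditive.

**Lemma III.1 (Chains are conflict-free).** *Every chain of the order (5) satisfies (1).*

*Proof.* Let $(u,v)$ and $(u',v')$ be comparable, in either order, and put $h=|Y_{u'}-Y_u|$. By (4) and (5), the horizontal distance from $v$ to $u'$ is at least $3\sqrt{1+h}/k$. The vertical difference $z=y_v-y_{u'}$ is at least $1-(2+h)\delta$. Using $z^2\ge2z-1$,

$$|v-u'|^2\ge9(1+h)\delta+1-2(2+h)\delta\ge1+5\delta>(1+\Delta)^2. \qquad ∎$$

*Example.* The links from $(4i/k,0)$ to $(4i/k,1)$, for $0\le i\le k/4$, form a chain and can share one slot. A node schedule admits only one of their transmitters. Links of this kind tolerate displacements of order $1/k$ horizontally and $1/k^2$ vertically. A box of that shape holds $\lambda/k^3$ nodes on average, which explains the cube root.

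The algorithm has two functions.

- *Slot assignment.* In each region of bounded size, partition every class into as few chains as possible, and give each chain one slot. Distant regions reuse the same slots.
- *Routing.* Divide $\Lambda$ into small cells. A packet passes from one cell to a random node of the next by four rim links, which roughly trace a rhombus of side $1$.

At low densities, some cells may be unsuitable for these functions. Packets then follow paths of suitable cells, which they enter and leave by node scheduling.

### B. Delivery Time of Rim Scheduling

*1) Notation.* Let $T_{\rm node}$ and $T_{\rm link}$ be the least numbers of slots in which a node schedule and a link schedule, respectively, deliver all packets.

*2) Assumptions.*

**A1.** $L\ge4$, $\lambda\ge C_0\log n$ for a sufficiently large absolute constant $C_0$, and $0\le\Delta\le1$. Both $L$ and $\Delta$ may depend on $n$.

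**A2.** $B\ge\lambda/g^2$. For $\Delta=0$, this reads $B\ge\lambda^{1/3}$.

*3) Optimal order of the delivery time.*

**Theorem 1.** *If A1 holds and $n$ is sufficiently large, then with probability at least $1-1/n$ the placement has the following property. For every long-range permutation and every $B$ satisfying A2,*

$$T_{\rm node}=\Theta(B\lambda L),\qquad T_{\rm link}=\Theta\!\left(\frac{B\lambda L}{\min\{\lambda^{1/3},\Delta^{-1/2}\}}\right).$$

*The lower bounds hold for every $B\ge1$. The upper bounds hold for every permutation and use $O(L)$ hops per packet.*

The proof is given in the Appendix.

## IV. Evaluation

The comparison in this section is analytical. A schedule of $T$ slots has throughput $B/T$ per node.

### A. The Effect of the Density and the Guard Zone

Table II follows from Theorem 1 and the identity $\lambda L=\sqrt{n\lambda}$. Its middle column is an upper bound for every node scheduler considered in [3], including Local Voting, whatever routes are used.

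**Table II. Order of the optimal throughput for $\Delta=0$, under A1–A2 and long-range traffic**

| Density | Node scheduling | Link scheduling |
|---|---|---|
| General $\lambda$ | $n^{-1/2}\lambda^{-1/2}$ | $n^{-1/2}\lambda^{-1/6}$ |
| $\lambda=C_0\log n$ | $n^{-1/2}(\log n)^{-1/2}$ | $n^{-1/2}(\log n)^{-1/6}$ |
| $L$ fixed | $n^{-1}$ | $n^{-2/3}$ |

The full gain survives a guard zone up to $\lambda^{-2/3}$. Beyond that point it is $\Theta(\Delta^{-1/2})$, and for fixed $\Delta>0$ we recover the order in [4].

### B. The Effect of the Number of Hops

We next allow each transmission its own range and require only the nearest-transmitter rule. Up to ties, this is the relaxed protocol model of [5] with $\Delta=0$.

**Theorem 2.** *Place $n$ nodes uniformly in a square, with $n$ sufficiently large, and fix $D\ge1$. Each of the following holds with probability at least $1-1/n$.*

*(a) If a schedule obeys the nearest-transmitter rule and delivers a long-range permutation with at most $D$ hops per packet on average, then its throughput is $O(D^{1/3}n^{-2/3})$.*

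*(b) If $C\le D\le\sqrt{n/\log n}$ and $B\ge n^{1/3}$, then a suitable common range with $\Delta=0$ gives throughput at least $cD^{1/3}n^{-2/3}$ for every permutation, with at most $D$ hops per packet.*

*Proof.* (a) The packets travel a total distance of at least $BnL/40$. Hops of length at most $r=L/(80D)$ account for at most $BnL/80$. By Lemma II.2(b), the longer hops cover $O(L(nD)^{1/3})$ per slot. Hence $T\ge cBn^{2/3}D^{-1/3}$.

(b) Theorem 1 uses at most $C_1L$ hops, and we may assume $C_1^2\ge C_0$. For $D\ge4C_1$, choose the range so that $L=D/C_1$. Then A1 and A2 hold, and $T_{\rm link}=O(B\lambda^{2/3}L)=O(Bn^{2/3}D^{-1/3})$. ∎

Theorem 2 counts hops. It makes no claim about the queueing delay of an individual packet.

## V. Conclusion

We determined the cost of node scheduling in the interference model used for Local Voting. For random networks satisfying A1, long-range traffic and large bursts, the cost is of the order of the cube root of the density. Convex position limits the number of simultaneous transmissions, and a chain decomposition of the rim links attains that limit end to end.

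The construction is centralized, its routes are not shortest paths, and its constants are large. It also relies on the sharp boundary of the protocol model, so we claim no gain under additive interference. We leave open the optimal order for bursts that violate A2, and whether local slot exchanges can attain the gain.

## Appendix: Proof of Theorem 1

A long-range permutation requires a total distance of at least $BnL/40=B\lambda L^3/40$. Parts (a) and (c) of Lemma II.2 give the two lower bounds. The upper bounds rest on three lemmas.

### A. Auxiliary Lemmas

We use the theorem of Leighton, Maggs and Rao [15]. Suppose packets have simple paths of at most $D$ edges in a directed graph, with at most $P$ paths through any edge. Then they can be delivered in $O(P+D)$ steps, with at most one packet per edge in each step. As in [16], we combine this with rounding, here in the form of [17].

**Lemma A.1 (Expected loads suffice).** *Let each packet have a probability distribution on routes of at most $D$ edges in a finite directed graph. Suppose each edge is traversed at most $P$ times in expectation. Then one route per packet can be selected so that all packets get from the start to the end of their routes in $O(P+D)$ steps, using at most $D$ edges each.*

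*Proof.* Erase loops, and regard the probabilities as variables. Suppose $F>0$ of them are fractional. At most $F/2$ packets have a fractional variable, and fewer than $F/2$ edges lie on more than $2D$ fractional routes.

Preserving the totals of those packets and the loads of those edges imposes fewer than $F$ linear equations. We can therefore move the fractional variables, subject to these equations, until one becomes $0$ or $1$. Repeat until none is fractional.

The load of an edge changes only after it lies on at most $2D$ fractional routes, so it ends at most $P+2D$. Now apply [15]. ∎

**Lemma A.2 (Few chains suffice).** *Fix a disk $W$ of radius $3$. Except with probability $O(\lambda^2e^{-\lambda^{1/6}})$, the rim links with transmitter in $W$ can be partitioned into $O(\lambda^2/k^3)$ conflict-free sets.*

*Proof.* Extend the Poisson process to the plane, which only adds links. Put $\mu=\lambda/k^3\ge1$ and $H=5k^2$. By Dilworth's theorem [11], a finite partial order splits into as many chains as its largest antichain has elements. By Lemma III.1, it suffices to show that all antichains in each of the $4k$ classes have size $O(\mu^2H)$.

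*Reduction to boxes.* Fix a class, with the origin at the center of $W$. For integers $a,b$, let the box $z=(a,b)$ be $[a,a+1)\times[b,b+1)$ in the coordinates $(X,Y)$. The node counts $N_z$ are independent Poisson variables of mean $\mu$.

Call a nonempty set of boxes in $[-H,H)^2$ *steep* if any two of its members satisfy

$$|a-a'|\le7+2|b-b'|.$$

Since $4\sqrt{1+h}\le4+2h$, the boxes containing the transmitters of an antichain form a steep set $Z$. By (4), a link starting in box $z$ ends in a box $z+o$, for one of nine fixed offsets $o$. Each $Z+o$ is also steep. The antichain therefore has at most

$$\sum_o\sum_{z\in Z}N_zN_{z+o}\le9\max_{Z'\text{ steep}}\sum_{z\in Z'}N_z^2 \tag{6}$$

links.

*Heavy boxes.* For $j\ge1$, call $z$ *$j$-heavy* if $N_z\ge8j\mu$. By (2), this has probability at most $e^{-8j\mu}$. Put $J=\lceil H^{1/4}\rceil$. Except with probability $4H^2e^{-8J\mu}$, no box in $[-H,H)^2$ is $J$-heavy.

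Fix $j\le J$, and put $R=j^3$ and $m=\lceil2H/R\rceil$. Cover the rows by $m$ bands of $R$ rows, starting at $b_i=-H+(i-1)R$. For a steep set $Z$, define

$$f(b)=\min_{(a',b')\in Z}\big(a'+2|b-b'|\big),\qquad \gamma_i=\lfloor f(b_i)/R\rfloor .$$

The function $f$ is $2$-Lipschitz, and $f(b)\le a\le f(b)+7$ for $(a,b)\in Z$. In band $i$, the boxes of $Z$ thus satisfy $R(\gamma_i-2)\le a<R(\gamma_i+10)$. So $Z$ lies in a corridor of $12R^2m$ boxes determined by $(\gamma_i)$.

We have $f(b_1)\in[-H,5H]$ and $|\gamma_{i+1}-\gamma_i|\le2$, so there are at most $7H\cdot5^m$ corridors. The probability that one of them contains at least $m$ boxes that are $j$-heavy is at most

$$7H\,5^m\binom{12R^2m}{m}e^{-8j\mu m}\le7H\big(60e\,j^6e^{-8j\mu}\big)^m\le7He^{-2j\mu m}\le7He^{-\mu\sqrt H}.$$

Here we used $60e\,j^6\le e^{6j}$ and $jm\ge2H/J^2\ge\sqrt H/2$.

*Summation.* A steep set has at most $8$ boxes per row. Outside the exceptional events, every steep set therefore satisfies

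$$\sum_{z\in Z}N_z^2\le64\mu^2\Big(16H+\sum_{j=1}^{J}(2j+1)\lceil2H/j^3\rceil\Big)=O(\mu^2H).$$

By (6), this bounds the antichains. Summed over all $j$ and all classes, the failure probability is $O(k^5e^{-\mu\sqrt k})$. Finally, $k^5\le\lambda^2$ and $\mu\sqrt k\ge(\mu k^3)^{1/6}=\lambda^{1/6}$. ∎

**Lemma A.3 (Nearby nodes are joined by many rim walks).** *There is an absolute constant $\eta\in(0,1/10]$ with the following property. Let $\delta\le\eta$ and fix $o\in\Lambda$. Except with probability $O(\lambda^3e^{-c\lambda^{1/3}})$, any two nodes $s,t$ within distance $\eta$ of $o$, possibly equal, are joined by at least $c\lambda^3\delta^4$ walks of four rim links that stay within distance $3$ of $o$.*

*Proof.* By reflection, assume $o\in[0,L/2]^2$. Move the origin to $o$, so that $[0,2]^2\subseteq\Lambda$. Write $\mathbf e(\alpha)=(\cos\alpha,\sin\alpha)$, and let $p=\mathbf e(\alpha_0)=(4/5,3/5)$ and $q=\mathbf e(\beta_0)=(3/5,4/5)$. Put

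$$\rho=1-\delta/2,\qquad a(\alpha)=s+\rho\,\mathbf e(\alpha),\qquad b(\beta)=t+\rho\,\mathbf e(\beta).$$

Let $x(\alpha,\beta)$ be the point near $p+q$ at distance $\rho$ from both $a(\alpha)$ and $b(\beta)$.

*Geometry.* The unit circles about $p$ and $q$ cross transversally at $p+q$. Hence $x$ is smooth in $(\alpha,\beta,s,t,\rho)$ near $(\alpha_0,\beta_0,0,0,1)$. For $s=t=0$ and $\rho=1$ it equals $\mathbf e(\alpha)+\mathbf e(\beta)$, whose Jacobian at $(\alpha_0,\beta_0)$ is nonsingular.

By continuity of the Jacobian, there are absolute constants $\eta,c_1>0$ with the following two properties whenever $|s|,|t|,\delta\le\eta$ and the angles are within $\eta$ of $\alpha_0,\beta_0$. The points $a,x,b$ are within $1/20$ of $p,p+q,q$, respectively. Moreover,

$$|x(\alpha,\beta)-x(\alpha',\beta')|\ge c_1|(\alpha,\beta)-(\alpha',\beta')|.$$

Put $m=\lceil\eta/\delta\rceil$, $\alpha_i=\alpha_0+i\delta$ and $\beta_j=\beta_0+j\delta$ for $0\le i,j<m$. Let $\mathcal A_i,\mathcal X_{ij},\mathcal B_j$ be the disks of radius $c_2\delta$ about $a(\alpha_i),x(\alpha_i,\beta_j),b(\beta_j)$, where $c_2=\min\{c_1,1/2\}/4$.

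These disks are pairwise disjoint and lie in $[0,2]^2$, outside the $\eta$-disk about $o$. Any three nodes taken from $\mathcal A_i,\mathcal X_{ij},\mathcal B_j$ give a walk from $s$ to $t$ whose hop lengths are within $\delta/4$ of $\rho$. All four hops are thus rim links.

*Counting.* Condition on the nodes in the $\eta$-disk, and fix $s,t$. The small disks hold independent Poisson numbers of nodes, of mean $\nu=\pi c_2^2\lambda\delta^2$. Call a disk *full* if it has at least $w=\lceil\nu/2\rceil$ nodes, and let $\theta$ be the probability of this event.

For $\nu\le2$ we have $\theta=1-e^{-\nu}$, and otherwise $\theta\ge1-e^{-\nu/8}$. Hence $\theta\ge c\min\{1,\lambda/k^4\}$ and $\theta w\ge c\nu$.

We claim that, except with probability $O(\lambda e^{-c\lambda^{1/3}})$, at least $\theta^3m^2/8$ pairs $(i,j)$ have all three disks full.

- If $k\le\lambda^{1/6}$, then $\nu\ge c\lambda^{1/3}$. By (2), all $O(\lambda)$ disks are full with the required probability.
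- If $k>\lambda^{1/6}$, apply (2) to the number of full $\mathcal A_i$, to the number of full $\mathcal B_j$, and then to the corresponding $\mathcal X_{ij}$. The claim fails with probability at most $2e^{-\theta m/8}+e^{-\theta^3m^2/32}$. Both $\theta m\ge c\min\{k^2,\lambda/k^2\}$ and $\theta^3m^2\ge c\min\{k^4,\lambda^3/k^8\}$ are at least $c\lambda^{1/3}$.

The claim gives at least $(\theta w)^3m^2/8\ge c\lambda^3\delta^4$ walks. The expected number of pairs $s,t$ is $O(\lambda^2)$, so a union bound completes the proof. ∎

### B. Cells and Node Scheduling

Divide $\Lambda$ into $M\times M$ equal cells, where $M=\lceil3L/\eta\rceil$. Two cells are *adjacent* if they share a side. A cell and its adjacent cells lie within distance $\eta$ of its center. By (2) and A1, every cell holds $\Theta(\lambda)$ nodes, except with probability $O(n^{-2})$. Color the cells periodically with $K=O(1)$ colors, so that centers of the same color are more than $10$ apart.

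Suppose packets have simple paths of at most $D$ adjacent cells, with at most $P$ paths through any cell. Apply [15] to the grid of cells. In each step a cell sends at most four packets. One node from each cell of a given color may transmit simultaneously under node scheduling, so a step takes $4K$ slots. The last hops, to prescribed nodes of the final cells, take at most $KP$ more slots. Thus

$$\text{node scheduling serves these paths in } O(P+D)\text{ slots.} \tag{7}$$

Given a permutation, send each packet along the row of its source and then along the column of its destination. Then $P=O(B\lambda L)$ and $D=O(L)$, so $T_{\rm node}=O(B\lambda L)$.

If $\delta>\eta$, then $g=O(1)$, and this also proves the bound on $T_{\rm link}$. From now on, assume $\delta\le\eta$.

### C. Good Cells and Rim Moves

Let $W_Q$ be the disk of radius $3$ about the center of a cell $Q$. Call $Q$ *good* if the following three conditions hold, and *bad* otherwise:

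1. The conclusion of Lemma A.2 holds for $W_Q$.
2. The conclusion of Lemma A.3 holds for the center of $Q$.
3. Every node in $W_Q$ has at most $16\pi\lambda\delta$ rim neighbors.

The rim of a node has area at most $2\pi\delta$, and $\lambda\delta\ge\lambda^{1/3}$. By (2), the expected number of nodes violating condition 3 is at most $9\pi\lambda e^{-\lambda^{1/3}}$. For large $n$, a cell is therefore bad with probability at most $\varepsilon=\exp(-\lambda^{1/7})$.

Goodness depends only on the nodes within distance $4$ of the center. Cells of one color are thus good or bad independently.

Links with transmitters in $W_Q$ and $W_{Q'}$ do not conflict when $Q\ne Q'$ have the same color. By condition 1, all rim links in the disks of good cells can be activated once in a *round* of $O(\lambda^2/k^3)$ slots.

A *move* takes a packet from a node $s$ of a good cell $Q$ to a node $t$ of the same or an adjacent cell. It follows a uniformly random walk of four rim links from $s$ to $t$ inside $W_Q$. In Part D we construct random routes of $O(L)$ moves such that

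$$\mathrm E[\text{number of moves from } s \text{ to } t]=O(BL/\lambda)\quad\text{for all } s,t. \tag{8}$$

We first show that this suffices. By condition 2 and (8), the moves starting in $Q$ use any given walk $O(BL/(\lambda^4\delta^4))$ times in expectation. By condition 3, a given link occurs in $O(\lambda^3\delta^3)$ such walks. It lies in $W_Q$ for only $O(1)$ cells $Q$, so its expected load is

$$O\!\left(\frac{BL}{\lambda\delta}\right)=O(BLk^2/\lambda).$$

By Lemma A.1, all moves can be completed in $O(BLk^2/\lambda+L)$ rounds. By A2, $Bk^2/\lambda\ge1/4$. The number of slots is therefore

$$O\!\left(\frac{BLk^2}{\lambda}\cdot\frac{\lambda^2}{k^3}\right)=O(B\lambda L/g). \tag{9}$$

### D. The Routes

*Case 1: $\lambda\ge\sqrt n$.* All cells are good, except with probability $M^2\varepsilon=O(n^{-2})$. Give each packet its row-and-column path, and choose an independent uniform relay in every cell of the path. The packet moves from its source through these relays to its destination.

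Each cell lies on $O(B\lambda L)$ paths, and a given pair of consecutive relays is chosen with probability $O(\lambda^{-2})$. First and last moves add $O(B/\lambda)$ per pair of nodes, because $\sigma$ is a permutation. This proves (8).

*Case 2: $\lambda<\sqrt n$.* Now $L>n^{1/4}$ and $L/g\ge n^{1/12}$. We use highways as in [6]. Put $h=\lceil\log n\rceil$. Group the rows of cells into strips of between $h$ and $2h$ rows, and do the same with the columns.

We claim that every strip is crossed lengthwise by at least $h/2$ disjoint paths of adjacent good cells. Otherwise, by Menger's theorem, fewer than $h/2$ good cells meet all such crossings. By planar duality, these cells and the bad cells contain a self-avoiding path that joins the two long sides, with steps across sides or corners. At least half of its first $h$ cells are bad, and at least $h/(2K)$ of those share a color.

A union bound over the strips, the first $h$ cells of the path, and their subsets bounds the probability of failure by

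$$2M\cdot M8^h\cdot2^h\varepsilon^{h/(2K)}=O(n^{-2}),$$

since $M^2\le n$ and $\varepsilon\to0$. This proves the claim.

A strip has at most $2hM$ cells, so at least $h/4$ of its disjoint crossings have at most $8M$ cells each. Call these *highways*.

Each packet chooses a uniform horizontal highway in the strip of its source, and a uniform vertical highway in the strip of its destination. The two highways share a cell. The packet enters the first in the column of its source, changes at a shared cell, and leaves the second in the row of its destination. Erase loops from this path of cells, and let the packet move between independent uniform relays in its cells.

A strip contains the sources or destinations of $O(B\lambda Lh)$ packets, so each highway carries $O(B\lambda L)$ packets in expectation. A cell lies on at most two highways, and a given pair of consecutive relays is chosen with probability $O(\lambda^{-2})$. This proves (8).

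After Lemma A.1 has selected the routes, add an initial phase that brings each packet along its column to its first relay. In this phase, a cell is used only by packets from its own column and strip. Thus $P=O(B\lambda h)$ and $D\le2h$ in (7). A final phase along the rows is handled in the same way. Both phases take $O(B\lambda\log n)=O(B\lambda L/g)$ slots and add $O(h)=O(L)$ hops.

In both cases, (9) gives $T_{\rm link}=O(B\lambda L/g)$. All the events used concern the placement alone, and together they fail with probability $O(n^{-2})$ for the Poisson process. Conditioning on $n$ nodes completes the proof. ∎

## References

[1] S. Ramanathan and E. L. Lloyd, "Scheduling algorithms for multihop radio networks," *IEEE/ACM Trans. Netw.*, vol. 1, 1993.

[2] J. Grönkvist, "Assignment methods for spatial reuse TDMA," in *Proc. MobiHoc*, 2000.

[3] D. J. Vergados, N. Amelina, Y. Jiang, K. Kralevska, and O. Granichin, "Towards optimal distributed node scheduling in a multihop wireless network through local voting," arXiv:1701.09010, 2017.

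[4] P. Gupta and P. R. Kumar, "The capacity of wireless networks," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[5] A. El Gamal, J. Mammen, B. Prabhakar, and D. Shah, "Optimal throughput-delay scaling in wireless networks, Part I: The fluid model," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[6] M. Franceschetti, O. Dousse, D. N. C. Tse, and P. Thiran, "Closing the gap in the capacity of wireless networks via percolation theory," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[7] A. Agarwal and P. R. Kumar, "Improved capacity bounds for wireless networks," *Wireless Commun. Mobile Comput.*, vol. 4, 2004.

[8] P. Chaporkar, K. Kar, X. Luo, and S. Sarkar, "Throughput and fairness guarantees through maximal scheduling in wireless networks," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[9] P. Valtr, "Probability that n random points are in convex position," *Discrete Comput. Geom.*, vol. 13, 1995.

[10] G. Ambrus and I. Bárány, "Longest convex chains," *Random Struct. Algorithms*, vol. 35, 2009, arXiv:0906.5452.

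[11] R. P. Dilworth, "A decomposition theorem for partially ordered sets," *Ann. of Math.*, vol. 51, 1950.

[12] A. Gräf, M. Stumpf, and G. Weißenfels, "On coloring unit disk graphs," *Algorithmica*, vol. 20, 1998.

[13] J. T. Cox, A. Gandolfi, P. S. Griffin, and H. Kesten, "Greedy lattice animals I: Upper bounds," *Ann. Appl. Probab.*, vol. 3, 1993.

[14] L. G. Valiant and G. J. Brebner, "Universal schemes for parallel communication," in *Proc. STOC*, 1981.

[15] F. T. Leighton, B. M. Maggs, and S. B. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica*, vol. 14, 1994.

[16] A. Srinivasan and C.-P. Teo, "A constant-factor approximation algorithm for packet routing and balancing local vs. global criteria," *SIAM J. Comput.*, vol. 30, 2001.

[17] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.*, vol. 3, 1981.
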